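\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\addtocounter{remark}{1}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mall}{\mathcal{M}_{\rm all}}

\begin{document}
\title{On Minimax Optimal Dual Control with Unknown Signs:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rantzer has stated the optimal gain and cost of a minimax adaptive control
problem in which $A$ is an unknown orthogonal matrix times a given scalar,
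$B=\pm I$, and disturbances may react to the input. We give a short proof of
both formulas for scalar systems, and in every dimension if $A$ is known up
to a sign. No Bellman equation is needed: an optimal controller tosses one
coin and then reverses its sign whenever the state grows faster than in open
loop. The lower bounds are proved for the entire original model set. Some
restriction in the upper bound is unavoidable, since for that set the cost
formula is shown to be false in every dimension above one. The originally
stated control law also has to be replaced.
\end{abstract}

\section{The Problem}

This note concerns the main theorem of \cite{R25}, which deals with the
following game between a controller and an adversary.

\smallskip
\textbf{Problem:}
\emph{Let $\alpha,\gamma>0$ and let $\M$ be a subset of
\[
 \Mall:=\{(A,B): A\in\R^{n\times n},\ AA^\top=\alpha^2I,\ B=\pm I\}.
\]
Find $J^*(x_0):=\inf_\mu J_\mu(x_0)$, where
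\begin{align}
 J_\mu(x_0)&:=\sup_{(A,B)\in\M}\,\sup_{w,N}\,
   \E\sum_{t=0}^N\left(|x_t|^2-\gamma^2|w_t|^2\right),\label{eq:J}\\
 x_{t+1}&=Ax_t+Bu_t+w_t,\notag\\
 u_t&=\mu_t(x_0,\ldots,x_t,u_0,\ldots,u_{t-1},\omega),\notag
\end{align}
and $\omega$ is a random seed whose law does not depend on $(A,B)$.}
\smallskip

The disturbance $w_t$ has finite second moment and may depend on the model
and on $x_0,u_0,\ldots,x_t,u_t$. This order of play is the one used in the
calculations of \cite[Sections VIII--IX]{R25}, and it is made explicit in
\cite{R26}. Writing an infinite sum in \eqref{eq:J}, as \cite{R25} does,
changes nothing below. Our upper bound holds for every partial sum, and our
lower bounds use disturbances that vanish after finitely many steps.

Put $\gamma_*:=\alpha+\sqrt{1+\alpha^2}$. For $\M=\Mall$, Theorem~1 of
\cite{R25} makes three assertions:
\begin{itemize}
\item[(a)] $J^*$ is infinite for $\gamma<\gamma_*$.
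\item[(b)] $J^*$ is finite for $\gamma\ge\gamma_*$, and equals
 $(\gamma_*^2+1)|x_0|^2/2$ for $\gamma=\gamma_*$.
\item[(c)] For $\gamma=\gamma_*$, a certain min-max formula in the
 accumulated data gives an optimal policy.
\end{itemize}
\emph{That theorem is false as stated}, so we prove the part that is true and
disprove the rest. We prove (a) for all $n$. We prove (b) for $n=1$, and also
for all $n$ if $A$ is known up to a sign. For $\Mall$ with $n\ge2$ we
disprove (b). Assertion (c) fails even for $n=1$, and we supply a simpler
policy that is optimal in all cases where we prove (b).

As reported in \cite{R25}, Vinnicombe \cite{V04} showed that $\gamma_*$ is
achievable in the scalar case and conjectured that it is optimal. The
argument in \cite{R25} adds a data matrix to the state and performs value
iteration, using a min-max theorem for random inputs and a Riccati-type
recursion. Bellman inequalities on such a state space give gain bounds for
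other model sets in \cite{R21,R26}. Here each of the two bounds is a single
telescoping sum.

\section{Notation}

The Euclidean norm is written $|\cdot|$. For $\gamma>1$, let
$\kappa:=(1-\gamma^{-2})^{-1}$. Completing the square gives
\begin{align}
 \max_w\left(|y+w|^2-\gamma^2|w|^2\right)=\kappa|y|^2,\label{eq:sq}
\end{align}
with the maximum at $w=(\kappa-1)y$. Since $\gamma_*^2=1+2\alpha\gamma_*$,
\begin{align}
 \kappa=\frac{\gamma}{2\alpha},\quad 1+4\kappa\alpha^2=\gamma^2
 \qquad\text{when }\gamma=\gamma_*.\label{eq:id}
\end{align}

\section{The Solution}

\begin{thm}\label{thm:main}
{\it Let $A_0A_0^\top=\alpha^2I$ and let $\M$ be $\{\pm A_0\}\times\{\pm I\}$
or $\{A_0\}\times\{\pm I\}$. (For $n=1$, the first set is $\Mall$.) Then
$J^*(x_0)<\infty$ exactly when $\gamma\ge\gamma_*$. For $\gamma=\gamma_*$,
\[
 J^*(x_0)=\frac{\gamma_*^2+1}{2}|x_0|^2,
\]
and this value is attained by drawing $s_0=\pm1$ with equal probabilities
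and using
\begin{align}
 u_t=s_tA_0x_t,\quad
 s_{t+1}=\begin{cases}-s_t&\text{if }|x_{t+1}|>\alpha|x_t|\\
 \phantom{-}s_t&\text{otherwise.}\end{cases}\label{eq:law}
\end{align}}
\end{thm}
\medskip

\begin{thm}\label{thm:false}
{\it Let $n\ge2$, $\M=\Mall$ and $\gamma=\gamma_*$. Then, for all $\alpha>0$,
\begin{align}
 J^*(x_0)\ge\frac{\gamma_*^2+1+\gamma_*\alpha^3}{2}|x_0|^2.\label{eq:false}
\end{align}
If $\alpha>\sqrt2$, then $J^*(x_0)=\infty$ for every $x_0$.}
\end{thm}
\medskip

Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:lower}
and~\ref{thm:upper} in the next two sections. Its proof needs nothing else.
Theorem~\ref{thm:false} is proved in Section~\ref{sec:ex}, and (c) is treated
in the Appendix.

\section{Lower Bound on the Cost}

The adversary steers the state along a path chosen in advance, which reveals
nothing about $B$, and at some time stops with one worst-case disturbance.
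Large inputs make steering expensive but stopping profitable. With the
weights $\gamma^{-2t}$, the two effects cancel.

\medskip
\begin{thm}[Lower bound]\label{thm:lower}
{\it Suppose that $\M$ contains $(A,I)$ and $(A,-I)$ for some $A$. Then
$J^*(x_0)=\infty$ for $\gamma<\gamma_*$, and
$J^*(x_0)\ge(\gamma_*^2+1)|x_0|^2/2$ for $\gamma=\gamma_*$.}
\end{thm}

\begin{pf}
The cost is nonincreasing in $\gamma$, so assume $\gamma>1$. Suppose that
$J:=J_\mu(x_0)<\infty$. Draw $B=\pm I$ with equal probabilities,
independently of $\omega$. Expected costs are still at most $J$.

Fix vectors $\xi_0=x_0,\xi_1,\xi_2,\ldots$ and put $d_t:=\xi_{t+1}-A\xi_t$.
The disturbance $w_t=d_t-Bu_t$ forces $x_t=\xi_t$, so the resulting inputs
are independent of $B$. Their moments $m_t:=\E|u_t|^2$ are finite, since
switching off $w$ at the first infinite one would give infinite cost. Thus
$\E|w_t|^2=|d_t|^2+m_t$. Define
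\[
 R_t:=J-\sum_{\tau<t}\left(|\xi_\tau|^2-\gamma^2|d_\tau|^2
 -\gamma^2m_\tau\right).
\]
At any time $t$, the adversary can instead \emph{stop}, that is, play
$w_t=(\kappa-1)(A\xi_t+Bu_t)$ followed by zeros. By \eqref{eq:sq},
\begin{align}
 R_t\ge|\xi_t|^2+\kappa\left(\alpha^2|\xi_t|^2+m_t\right)\ge0.\label{eq:stop}
\end{align}
As $\kappa^{-1}+\gamma^{-2}=1$, it follows that
\begin{align}
 R_t-\gamma^{-2}R_{t+1}
 &=\kappa^{-1}R_t+\gamma^{-2}|\xi_t|^2-|d_t|^2-m_t\notag\\
 &\ge(1+\alpha^2)|\xi_t|^2-|d_t|^2.\label{eq:step}
\end{align}
Multiply by $\gamma^{-2t}$ and sum. Since $R_0=J$ and $R_{N+1}\ge0$,
\begin{align}
 J\ge\sum_{t=0}^N\gamma^{-2t}\left[(1+\alpha^2)|\xi_t|^2-|d_t|^2\right]
 \quad\text{for all }N.\label{eq:path}
\end{align}
A step $\xi_{t+1}=(\rho/\alpha)A\xi_t$ with $\rho>0$ multiplies the norm by
$\rho$ and makes the bracket equal to
\[
 (1+2\alpha\rho-\rho^2)|\xi_t|^2
 =(\gamma_*-\rho)(\rho+\gamma_*^{-1})|\xi_t|^2.
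\]
If $\gamma<\gamma_*$, take any $\xi_1\ne0$ and use $\rho=\gamma$ from then
on. All terms of \eqref{eq:path} with $t\ge1$ equal the same positive number,
contradicting $J<\infty$. If $\gamma=\gamma_*$, use a fixed $\rho<\gamma$
from $t=0$. The geometric series gives
\[
 J\ge\frac{\gamma^2(\rho+\gamma^{-1})}{\gamma+\rho}|x_0|^2,
\]
which tends to $(\gamma^2+1)|x_0|^2/2$ as $\rho\uparrow\gamma$.
\end{pf}

\begin{rmk}
Steering and stopping correspond to the two branches of the induction in
\cite[Theorem~5]{R25}, and exponentially growing paths that conceal the sign
of $B$ occur in \cite[Example~1]{R21}. The simplification lies in fixing the
path first, which leaves only a linear recursion. Averaging over models is
the standard Bayesian way to bound a minimax value from below.
\end{rmk}

\section{Upper Bound on the Cost}

\begin{thm}[Upper bound]\label{thm:upper}
{\it If $\M\subseteq\{\pm A_0\}\times\{\pm I\}$ and $\gamma\ge\gamma_*$, then
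the policy \eqref{eq:law} has $J_\mu(x_0)\le(\gamma_*^2+1)|x_0|^2/2$.}
\end{thm}

\begin{pf}
It suffices to treat $\gamma=\gamma_*$. Fix $(A,B)$. One value of $s_t$ is
\emph{right} and gives $x_{t+1}=w_t$. The other is \emph{wrong} and gives
$x_{t+1}=2Ax_t+w_t$. Put $p_t=1$ if $s_t$ is right and $p_t=\gamma^2$ if it
is wrong. We claim that
\begin{align}
 |x_t|^2-\gamma^2|w_t|^2+p_{t+1}|x_{t+1}|^2\le p_t|x_t|^2.\label{eq:diss}
\end{align}
This is clear whenever $|x_{t+1}|\le|w_t|$. That covers a right sign. It also
covers a wrong sign that is kept, because then $|x_{t+1}|\le\alpha|x_t|$ and
\[
 |w_t|\ge2\alpha|x_t|-|x_{t+1}|\ge|x_{t+1}|.
\]
If a wrong sign is reversed, then $p_t=\gamma^2$ and $p_{t+1}=1$. By
\eqref{eq:sq} and \eqref{eq:id}, the left side of \eqref{eq:diss} is then at
most $(1+4\kappa\alpha^2)|x_t|^2=\gamma^2|x_t|^2$, so the claim holds.

Summing \eqref{eq:diss} gives, along every trajectory,
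\[
 \sum_{t=0}^N\left(|x_t|^2-\gamma^2|w_t|^2\right)\le p_0|x_0|^2,
\]
and $\E p_0=(1+\gamma^2)/2$.
\end{pf}

This completes the proof of Theorem~\ref{thm:main}.

\begin{rmk}
The policy needs no hidden memory. If $x_0\ne0$, then $s_0$ can be read off
from $u_0$, and if $x_0=0$, the coin can be omitted. Inequality
\eqref{eq:diss} is a dissipation inequality in the sense of \cite{W72}.
Switching between opposite feedback gains is used in \cite{R21,KR22}, and
\cite{R21} also assigns a larger quadratic weight to a mismatched gain. Those
controllers select the sign from accumulated data, whereas \eqref{eq:law}
tests only the latest transition.
\end{rmk}

\section{Counterexample}\label{sec:ex}

Let $n\ge2$ and choose an orthonormal basis with $x_0=|x_0|e_1$. For
$\sigma=\pm1$, define
\[
 A_\sigma e_1=\alpha e_2,\quad A_\sigma e_2=\sigma\alpha e_1,\quad
 A_\sigma e_k=\alpha e_k\ \ (k>2).
\]
Then $(A_\sigma,\pm I)\in\Mall$. Draw $\sigma$ and the sign of $B$ by fair
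coins, independently of each other and of $\omega$. For a constant
$\lambda$, let $w_0=(\lambda-1)(A_\sigma x_0+Bu_0)$ and $w_t=0$ for $t\ge1$.
We may assume $m_0=\E|u_0|^2<\infty$, since otherwise $w=0$ gives infinite
cost. Now
\[
 x_1=\lambda\left(\alpha|x_0|e_2+Bu_0\right),
\]
so neither $x_1$ nor $u_1$ depends on $\sigma$. Therefore $x_2$ equals
$\sigma\alpha(e_2^\top x_1)e_1$ plus a vector that does not depend on
$\sigma$. Averaging first over $\sigma$ and then over $B$ gives
\begin{align}
 \E|x_2|^2\ge\alpha^2\,\E(e_2^\top x_1)^2\ge\lambda^2\alpha^4|x_0|^2.
 \label{eq:extra}
\end{align}

Already $\lambda=1$, which means no disturbance at all, shows that
\[
 J^*(x_0)\ge(1+\alpha^2+\alpha^4)|x_0|^2.
\]
For $\alpha=2$ the factor is $21$, while (b) asserts $5+2\sqrt5<10$. So (b)
fails regardless of what the disturbance is allowed to observe. The choice
$\lambda=\kappa$ handles every $\alpha$.

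\begin{pf*}{Proof of Theorem~\ref{thm:false}.}
Follow the proof of Theorem~\ref{thm:lower} with $A=A_{+1}$. Stopping at
$t=0$ is the experiment above with $\lambda=\kappa$, and its cost up to
time~$1$ is the same for both values of $\sigma$. By \eqref{eq:extra},
counting $x_2$ as well raises the lower bound \eqref{eq:stop} on $R_0$ by
$\kappa^2\alpha^4|x_0|^2$. Through \eqref{eq:step}, this adds
$\kappa\alpha^4|x_0|^2=\gamma\alpha^3|x_0|^2/2$ to the right side of
\eqref{eq:path}, and \eqref{eq:false} follows.

Let $c$ be the coefficient in \eqref{eq:false} and let $\alpha>\sqrt2$. Then
$c-\gamma^2=\alpha\gamma(\alpha^2-2)/2>0$. Given $x_0$ and $\mu$ with
$m_0<\infty$, force $x_1=re_1$, $r>0$, by $w_0=re_1-Ax_0-Bu_0$. The history
$(x_0,u_0,x_1)$ does not depend on the model, so from time~$1$ onward $\mu$
acts as a policy with initial state $re_1$. By \eqref{eq:false},
\[
 J_\mu(x_0)\ge cr^2-\gamma^2\left(r+\alpha|x_0|+\sqrt{m_0}\right)^2,
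\]
which tends to infinity with $r$.
\end{pf*}

\begin{rmk}
The obstacle is that one transition reveals $A$ in only one direction. The
same mechanism underlies the lower bounds of Chen and Hazan \cite{CH21},
which are exponential in the dimension. See also \cite{CGHM21} on the
$\ell_2$-gain of fully actuated systems.
\end{rmk}

\begin{rmk}
The upper bound in \cite{R25} rests on Theorem~4 there, in whose proof two
inequalities are left for later elaboration. In the notation of that theorem,
take $y(A,i)=Ki$ with $K\ge2\alpha^2|x|^2>0$. The right side of the asserted
identity is $K$. Taking $i=1$ and averaging over $\pm A$ shows that the left
side is at least $K+\alpha^2|x|^2$.
\end{rmk}

\section{Conclusions}

When the scaled orthogonal matrix $A$ is known up to a sign and $B=\pm I$,
two telescoping sums determine the optimal gain, the cost at that gain and an
optimal policy. This covers the whole scalar problem of \cite{R25}. The cost
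is the mean of $|x_0|^2$ for a right first guess and $\gamma_*^2|x_0|^2$ for
a wrong one. For $\Mall$ with $n\ge2$ the lower bounds remain valid, but the
cost formula does not. The exact optimal gain for that set is not determined
here.

\section{Appendix: The Min-Max Control Law}

We explain why (c) has been replaced by \eqref{eq:law}. Let $\gamma=\gamma_*$
and $p:=(\gamma^2+1)/2=1+\alpha\gamma$. Given the measured history at time
$t$, write $x=x_t$ and
\begin{align*}
 L_{A,B}&:=\textstyle\sum_{\tau<t}|x_{\tau+1}-Ax_\tau-Bu_\tau|^2,\\
 \ell_{A,B}&:=L_{A,B}+|v-Ax-Bu|^2,\\
 V^1_{A,B}&:=|v|^2-\gamma^2\ell_{A,B},\\
 V^0_{A,B}&:=p|v|^2-\gamma^2(\ell_{A,B}+\ell_{A,-B})/2.
\end{align*}
The law in \cite{R25} selects a random $u$ of finite variance that minimizes
$\max_{A,B,j}\max_{v\in\R^n}\E V^j_{A,B}$. Taken literally, this has no
minimizer in any dimension. Indeed, the maximum is finite, and adding an
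independent zero-mean vector $z$ to $u$ lowers it by $\gamma^2\E|z|^2$.

The calculations in \cite{R25} suggest that $v$ should be allowed to depend
on $u$. That version is not optimal either.

\medskip
\begin{prp}
{\it Let $n=1$, $\M=\Mall$ and $\gamma=\gamma_*$. Suppose that under $\mu$
the law of $u_t$, given the measured history, always minimizes
$\max_{A,B,j}\E\max_vV^j_{A,B}$. Then $J_\mu(1)>p=J^*(1)$.}
\end{prp}

\begin{pf}
Put $H_A:=\alpha\gamma x^2-\gamma^2(L_{A,1}+L_{A,-1})/2$ and
$\delta:=\E u^2-\alpha^2x^2$. Completing squares gives
\begin{align*}
 F_{A,B}:=\E\max_vV^1_{A,B}&=\kappa\E(Ax+Bu)^2-\gamma^2L_{A,B},\\
 (F_{A,1}+F_{A,-1})/2&=H_A+\kappa\delta,\\
 \E\max_vV^0_{A,B}&=H_A-\gamma^2\delta.
\end{align*}
We evaluate the criterion only at histories with positive states and
$|u_\tau|=\alpha x_\tau$ for $\tau<t$. There
$L_{-\alpha,-B}\ge L_{\alpha,B}$ for both $B$, so $A=-\alpha$ can be dropped
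from the maximum. The criterion is then at least $H_\alpha$, with equality
exactly when
\begin{align}
 \delta=0,\qquad F_{\alpha,1}=F_{\alpha,-1}.\label{eq:eq}
\end{align}
In particular, $\E u_0=0$ and $\E u_0^2=\alpha^2$. Let the true model be
$(\alpha,B)$, with $B$ a fair sign.

\smallskip
\noindent\textbf{Case 1: $|u_0|=\alpha$ almost surely.}
If $Bu_0=\alpha$, the adversary stops at once, for a cost of at least
$1+4\kappa\alpha^2=\gamma^2$. If $Bu_0=-\alpha$, it forces $x_1=\gamma$ and
$x_2=\gamma^2$ and then stops.

On the latter path, at $t=1$ we have $L_{\alpha,B}=\gamma^2$ and
$L_{\alpha,-B}=\gamma^{-2}$. Hence $F_{\alpha,-B}\ge-1$, with equality only
for $Bu_1=\alpha\gamma$. That input has $\delta=0$ and
$F_{\alpha,B}=-\gamma^2<-1$, so it is the unique minimizer.

At $t=2$ we get $L_{\alpha,B}=\gamma^2+1$ and
$L_{\alpha,-B}=\gamma^{-2}+\gamma^4$. Conditions \eqref{eq:eq} read
$\E u_2^2=\alpha^2\gamma^4$ and $B\,\E u_2=-\alpha(\gamma^2-\gamma^{-2})$,
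and these can be met. Every minimizer therefore has
$F_{\alpha,B}=H_\alpha=-\gamma^4-p$, and stopping gives a total cost of at
least $1+\gamma^2+\gamma^4+F_{\alpha,B}=p$. Altogether,
$J_\mu(1)\ge(\gamma^2+p)/2>p$.

\smallskip
\noindent\textbf{Case 2: otherwise.}
Since $\E u_0^2=\alpha^2$, both $S:=\{|u_0|<\alpha\}$ and its complement have
positive probability. Let $J_S$ and $J_{S^c}$ be the suprema of the expected
cost, averaged over $B$ and conditioned on these events. The proof of
Theorem~\ref{thm:lower} uses only costs averaged over $B$, so both numbers
are at least $p$. Conditionally on $S$ we have $m_0<\alpha^2$, so at $t=0$
the first inequality in \eqref{eq:stop} holds with a margin of at least
\[
 p-1-\kappa(\alpha^2+m_0)=\kappa(\alpha^2-m_0).
\]
This adds $\alpha^2-m_0$ to the right side of \eqref{eq:path}, whence
$J_S>p$. The adversary sees $u_0$ and can treat the two events separately,
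padding with zero disturbances to a common horizon. Thus $J_\mu(1)>p$.
\end{pf}

\end{document}
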